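# On the Memory Needed to Learn Machines That Remember

Claude

*Autonomous unpublished manuscript*

**Abstract.** A behavior may depend on earlier stimuli as well as on the present one. We ask how much long-term memory is needed to learn in the limit, by observation alone, all primitive recursive black boxes that themselves keep $s=s(t)$ bits at step $t$. The learner has a clock, unlimited data and unlimited short-term memory, and it may err finitely often.

When $s$ grows slowly, for example like $\alpha\log t$ with $\alpha<1$, the cost is exponential. Deterministic prediction takes $\Theta(2^s)$ bits. Probabilistic learners with $g(s)\le 2^s$ bits, where $g$ grows at least geometrically, obey a zero-one law. Put $\delta_k=g(k)/2^k$. Learning is possible with probability 1 if $\sum_k\delta_k/\log(2/\delta_k)$ diverges, and no positive probability of success can be guaranteed if it converges. Thus $2^s/s$ bits suffice, and $2^s/(s(\log s)^\varepsilon)$ bits do not.

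When $s\ge5\log t$, not even $(1-\gamma)t$ bits suffice, for any $\gamma>0$. Finally, for smoothly growing bounds with $s=\omega(\log^2t)$ and $2s\le m=o(t)$, the best error rate that $m$ bits can guarantee is asymptotically $s/(2(m-s))$.

Categories and Subject Descriptors: F.1.1 [**Computation by Abstract Devices**]: Models of Computation; F.1.2: Modes of Computation—*probabilistic computation*; I.2.6 [**Artificial Intelligence**]: Learning—*induction*

General Terms: Theory

Additional Key Words and Phrases: black box identification, inductive inference, memory limited learning, zero-one law

## 1. Introduction

Freivalds, Kinber, and Smith [1995] proposed to measure the memory of a learning machine in bits, charging only for what is carried from one datum to the next. They showed that exact identification of recursive functions can require linear memory, that more memory gives more power, and that coin tossing can save memory. They worked with functions because they regarded a behavior as an assignment of one response to each stimulus.

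For an effectively enumerable class of total functions, however, forgetting does only temporary harm. If finitely many errors are tolerated, a learner need only hold its current guess and check it against the data still to come. Any unbounded amount of memory is then enough (Proposition 4.1).

The situation changes when the behavior has a memory of its own. A learner that adopts a new hypothesis must also know what state that hypothesis is now in, and the stimuli that determined the state have been forgotten. How much more memory does it take to *learn* a behavior than to *perform* it?

We study this question for the class of all primitive recursive black boxes with $s(t)$ bits of memory.

Our main result (Corollary 6.5) concerns slowly growing $s$ and probabilistic learners with $g(s)\le2^s$ bits, where $g$ grows at least geometrically. The class is learnable exactly when

$$\sum_k\frac{\delta_k}{\log(2/\delta_k)}=\infty,\qquad\text{where }\delta_k=\frac{g(k)}{2^k}.\tag{1}$$

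The same condition governs prediction and identification. Deterministic prediction needs $\Theta(2^s)$ bits (Theorem 5.1), so coins save a factor of about $s$. These lower bounds do not come from the cost of storing a hypothesis, since any one program eventually fits in the learner's memory. They hold although the learner observes the box forever.

For faster growing $s$, the learner needs essentially as many bits as there have been stimuli (Theorem 6.6). A learner with less memory must keep making mistakes, and Section 7 determines how often, under the growth conditions stated there. With $c$ times the memory of the box, for an integer $c\ge2$, the best guaranteed frequency of mistakes is exactly $1/(2(c-1))$. In particular, twice the memory of the box guarantees no advantage over tossing a coin.

## 2. The Black Box Model

Besides functions and languages, Gold [1967] considered the identification of black boxes, whose outputs depend on the whole history of their inputs. We use a version in which the learner observes the inputs but does not choose them.

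Time proceeds in steps $t=1,2,\ldots$. All memory bounds in this paper are primitive recursive functions with positive integer values. The bound $s$ is always nondecreasing and unbounded.

A *box with memory $s$* is a total recursive transition rule

$$B(t,q_t,x_t)=(q_{t+1},y_t).$$

Here $q_t\in\{0,1\}^{s(t)}$ is the *state*, $x_t\in\{0,1\}$ is the *stimulus*, and $y_t\in\{0,1\}$ is the *response*. The initial state is all zeros. Let $PR_s$ be the class of boxes with memory $s$ whose rule is primitive recursive. It has an effective enumeration $B_0,B_1,\ldots$, obtained by truncating or padding the values of the primitive recursive functions. Our upper bounds use nothing else about this class.

At step $t$, a learner is given $t$ and $x_t$ and announces a prediction. It is then told $y_t$, and it may output a program as its conjecture. There are two standard notions of success.

- The learner *predicts* the box if all but finitely many of its predictions are correct [Bārzdiņš and Freivalds 1972].
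- The learner *identifies* the box if its conjectures converge to a program that maps $x_1\cdots x_t$ to $y_t$ for all but finitely many $t$. This is identification with finitely many anomalies [Blum and Blum 1975]. A finite sequence of conjectures converges to its last member.

Both notions refer only to the stimulus sequence actually presented.

## 3. Learning with Limited Memory

Limits on the memory of inductive inference machines go back to Wiehagen [1976]. The accounting in bits, and the division into long-term and short-term memory, are those of Freivalds et al. [1995]. Ambainis [1995] proved a trade-off between the two kinds of memory, and Kinber and Stephan [1995] treated languages. Bounded memory has recently been studied for generation in the limit [Kleinberg et al. 2026; Flammarion et al. 2026]. In these works the target is a fixed function or language, with no state of its own.

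For independent examples, Raz [2016] proved that learning parities takes quadratic memory or exponentially many examples. Raz [2017] and Garg et al. [2018] extended this to many problems. Their bounds can be as large as a constant times the length of an example times the length of the target, which is the order of the trade-off in Section 7. Such bounds necessarily lapse when data are unlimited, because hypotheses can then be tested one at a time.

For sequences, Sharan et al. [2018] showed that the last $\ell$ observations predict a known hidden Markov model with $2^s$ states to within average relative entropy $s/\ell$. They showed this order to be optimal among predictors that use only such a window. Feng and Meng [2026] studied recursively updated memories for known sources. In the present paper the target is unknown, and the learner may use its memory in any way.

Theorems 6.6 and 7.2 borrow from pseudorandomness and bounded storage cryptography. There a short key is renewed from public random bits that an observer cannot store [Maurer 1992; Nisan and Zuckerman 1996; Aumann et al. 2002; Lu 2004; Vadhan 2004]. Theorem 6.6 is a fairly direct iteration of that idea. The threshold (1) and the exact constant in Theorem 7.2 need further arguments.

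We now fix the model. A learner *has memory $m$* if all that it carries into step $t$ is a string of $m(t)$ bits. Within a step it has unlimited short-term memory, which is then erased. A probabilistic learner may toss fair coins, but it remembers them only by storing them. Both box and learner are told $t$. Charging the learner for this clock would add $O(\log t)$ bits to our upper bounds.

A learner *learns* a class if, for every box in the class and every fixed stimulus sequence, it both predicts and identifies the box with probability 1.

A class *defeats memory $m$* if, for every probabilistic learner with memory $m$ and every $\varepsilon>0$, it contains a box with the following property: on independent, uniformly random stimuli, the probability that the learner predicts or identifies the box is less than $\varepsilon$. None of our lower bounds uses the computability of the learner.

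Logarithms are to base 2. The distance between distributions is total variation distance. A random variable has *min-entropy at least $H$* if no value has probability above $2^{-H}$. We write $d(p\|\alpha)$ for the relative entropy between coins of biases $p$ and $\alpha$. Pinsker's inequality gives $d(p\|\alpha)\ge2(p-\alpha)^2$. Two standard facts will be used repeatedly.

**(F1)** Let $X$ be uniform on $n$ bits, and let $V$ take at most $2^b$ values. Except with probability $\rho$ over $V$, the conditional min-entropy of $X$ is at least $n-b-\log(1/\rho)$. To see this, discard the values of $V$ that have probability below $\rho2^{-b}$.

**(F2)** Suppose a process is modified by replacing part of its configuration with fresh random bits at each of a sequence of times. The configuration includes the data being observed and everything on which their future depends. Suppose that, in the modified process, the $j$th replacement changes the distribution of the configuration by at most $\eta_j$. Then the observed data in the two processes are within distance $\sum_j\eta_j$. To see this, compare making the first $j-1$ replacements with making the first $j$, and pass to the limit.

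## 4. Preliminary Results

We begin with two instances of learning by enumeration. The first shows that our lower bounds have no counterpart for enumerable classes of functions.

PROPOSITION 4.1.

*(a) Any effectively enumerable class of boxes that ignore their stimuli is learned deterministically with any nondecreasing, unbounded memory bound.*

*(b) $PR_s$ is learned deterministically with memory $t+\lceil\log t\rceil$.*

PROOF. For (a), store an index $e$, initially 0. At each step, simulate the $e$th box from the beginning in short-term memory, predict its response, and conjecture a program for it. After a mistake, increase $e$ by one if the result fits in memory. The index never passes that of the target, and it cannot settle on a box that errs infinitely often.

For (b), do the same, but store all the stimuli as well. At step $t$ we have $e<t$. □

The exponential lower bounds rest on the fact that random stimuli can permute the states of a box almost uniformly, at no cost in memory. Let $Q=\{0,1\}^k$, $N=2^k$ and $T=2k2^k$. The next lemma is an instance of the argument of Erdős and Rényi [1965].

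LEMMA 4.2. *There are permutations $\sigma_1,\ldots,\sigma_T$ of $Q$ such that, for uniform $x\in\{0,1\}^T$, the product $\pi=\sigma_T^{x_T}\circ\cdots\circ\sigma_1^{x_1}$ takes each value with probability at most $2/N!$.*

PROOF. Choose the $\sigma_i$ independently and uniformly. If $x\ne x'$, then some $\sigma_i$ occurs in exactly one of the two products, so the products agree with probability $1/N!$. Hence the expectation of

$$\sum_\sigma\bigl(\Pr_x[\pi=\sigma]-1/N!\bigr)^2$$

is at most $2^{-T}\le(N!)^{-2}$. For some choice of the $\sigma_i$, every term is therefore at most $(N!)^{-2}$. □

Fix the first such sequence for each $k$. It is found by a bounded search. A box performs a *shuffle* during $T$ consecutive steps by applying $\sigma_i$ to its state when the $i$th stimulus is 1. It responds 0 throughout.

An observer with little memory cannot follow a set of states through a shuffle. Below, $\operatorname{avg}$ denotes the average over $q\in Q$.

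LEMMA 4.3. *Let $W$ be a function of the stimuli of a shuffle that takes at most $2^b$ values, and put $\theta=(b+k+2)/2^k$. Let $A\subseteq Q$ have size $\alpha N$, and let $p(q)=\Pr[q\in\pi(A)\mid W]$. Then*

$$\mathbf E\operatorname{avg}d(p(q)\|\alpha)\le\theta.$$

PROOF. The cases $\alpha=0,1$ are trivial. Otherwise, let $\nu$ be the distribution on subsets of $Q$ that includes each point independently with probability $\alpha$. The most likely size under $\nu$ is $\alpha N$, so this size has probability at least $1/(N+1)$. By Lemma 4.2, every set $A'$ of this size satisfies

$$\Pr[\pi(A)=A']\le2\Big/\binom N{\alpha N}\le2(N+1)\,\nu(A').$$

Given $W=w$, the distribution of $\pi(A)$ thus has relative entropy at most $k+2+\log(1/\Pr[W=w])$ with respect to $\nu$. Since $\nu$ is a product distribution, this relative entropy is at least $\sum_qd(p(q)\|\alpha)$. Average over $w$, using that the entropy of $W$ is at most $b$. □

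## 5. Bounds for Deterministic Learners

*Epoch $k$* is the set of steps $t$ with $s(t)=k$. Call $s$ *slow* if, for all large $k$, epoch $k$ has at least $5k2^k$ steps. For example, $\lceil\alpha\log(t+1)\rceil$ is slow for each rational $0<\alpha<1$.

Our learners maintain sets of candidate states. To *follow* a set $G$ under a box $B$ means to do two things at each step: discard the states whose response is wrong, and replace the others by their successors. The size of $G$ never increases. If $B$ is the target, then its true state is never discarded.

One candidate is distinguished as the *leader*. On appointing a leader, the learner conjectures the program that runs $B$ from that state and step. It predicts the leader's responses until the leader is discarded. When there is no candidate it predicts 0. If some leader is never discarded, the learner both predicts and identifies the target.

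THEOREM 5.1. *Let $s$ be slow.*

*(a) A deterministic learner with memory $2^s+2s+1$ learns $PR_s$.*

*(b) Suppose $m(t)\le2^{s(t)}/64$ for all large $t$. Then every deterministic learner with memory $m$ fails to predict some box in $PR_s$ on some stimulus sequence.*

PROOF. For (a), keep an index $e<2^{s(t)}$, a set $G$ followed under $B_e$, and a leader in $G$ whenever $G$ is nonempty. Initially $e=0$ and $G$ contains all states. When $G$ is empty and $e+1$ fits in memory, increase $e$ and refill $G$ with all states. The index never passes that of the target, so it settles, and after the last refilling $G$ stays nonempty. Each loss of a leader shrinks $G$, so some leader is permanent.

For (b), take $k_0$ large. For $K\in\{0,1\}^{k_0}$, consider the box that enters epoch $k_0$ in state $K$. In that epoch and every later one, it performs a shuffle and then responds once with the first bit of its state. Call this step the *probe*. At each change of epoch it appends a 0 to its state. All other responses are 0.

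We claim that at the start of every epoch $k\ge k_0$ there are a memory content $v$ and a set $A$ containing at least $1/8$ of the states, with the following property. Each $q\in A$ is reached together with $v$, for some $K$ and some stimuli, in a run where the learner has erred at every probe so far. For $k=k_0$, use zero stimuli and let $A$ contain all states.

For the induction step, let $W$ be the learner's memory after the shuffle, starting from $v$. Lemma 4.3 applies with $\theta\le1/32$. Since $d(0\|\alpha)\ge\alpha\ge1/8$, some value $w$ of $W$ has $p(q)=0$ for at most a quarter of the states.

Give stimulus 0 for the rest of the epoch. The prediction at the probe is determined by $w$. At least a quarter of all states have $p(q)>0$ and a first bit that differs from this prediction. The corresponding runs all leave the learner with the same memory. After a 0 is appended, their states make up at least $1/8$ of the new state space. This proves the claim.

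There are finitely many $K$. By König's lemma, some $K$ and some infinite stimulus sequence make the learner err at every probe. □

## 6. Bounds for Probabilistic Learners

Let $g$ be primitive recursive, with $1\le g(k)\le2^k$, and put $\delta_k=g(k)/2^k$. We say that $g$ *grows geometrically* if, for some $\kappa>1$, we have $g(k+1)\ge\kappa g(k)$ for all large $k$.

A probabilistic learner need not follow every state. It can guess a few in each epoch and wait until a guess is right. The use of a divergent series to succeed with probability 1 follows Freivalds et al. [1995, Theorem 6.1].

THEOREM 6.1. *Suppose $s$ is slow, $g$ grows geometrically, and the series in (1) diverges. Then a probabilistic learner with memory $g(s(t))$ learns $PR_s$.*

PROOF. Let $\gamma>0$ be a small rational and $k_0$ a large integer. Put

$$\ell_j=\lceil\log(2/\delta_j)\rceil,\qquad u_j=\gamma g(j)/\ell_j,\qquad N_j=\lfloor u_j\rfloor.$$

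Then $\sum_jN_j/2^j=\infty$. Cut the integers $j\ge k_0$ effectively into finite intervals, on each of which this sum is at least 1. Assign each index of a box to infinitely many intervals, and let $e(j)$ be the index assigned to the interval containing $j$.

The learner is idle before epoch $k_0$. At the start of epoch $j\ge k_0$, it draws $N_j$ states independently and uniformly. They form a set $G_j$, which it follows under $B_{e(j)}$ from then on. Whenever it has no leader, it appoints one from the oldest nonempty set, if there is one.

We first bound the memory. In epoch $k$, the set $G_j$ is a subset of $\{0,1\}^k$ of size at most $N_j$. For $N_j\ge1$ there are at most $(3\cdot2^k/N_j)^{N_j}$ such subsets. The function $u\log(3\cdot2^k/u)$ increases on $(0,2^k]$, and $\log(\ell_j/\delta_j)\le2\ell_j$. So the number of bits needed for $G_j$ is at most

$$1+u_j\log\frac{3\cdot2^k}{u_j}\le1+\gamma g(j)\Bigl(k-j+2+\log\frac3\gamma\Bigr).$$

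Since $g(j)\le\kappa^{j-k}g(k)$, all the sets together need at most

$$k+\gamma g(k)\sum_{i\ge0}\kappa^{-i}\Bigl(i+2+\log\frac3\gamma\Bigr)\le k+\frac{g(k)}2$$

bits, if $\gamma$ is small enough. The leader always lies in the oldest nonempty set, so $k+1$ further bits describe it or its absence. The total is at most $g(k)$ when $k_0$ is large.

Now fix the target $B_e$ and the stimuli. The probability that $G_j$ misses the true state for every $j$ with $e(j)=e$ is at most

$$\prod_{e(j)=e}\exp(-N_j/2^j)=0.$$

So with probability 1 some $G_j$ never becomes empty. From then on all leaders come from $G_{k_0},\ldots,G_j$, and each loss of a leader reduces the total size of these sets. Hence some leader is permanent. □

We next show that no other use of memory does better. Some care is needed for identification, because a learner may output programs that it can neither remember nor run. We deal with this in a general lemma.

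Fix *probe times* $\tau_1<\tau_2<\cdots$, and disjoint finite *work intervals* $I_1<I_2<\cdots$ that contain no probe time. A *probe family* consists of boxes $B_{i,K,c}$, for all large $i$. The *key* $K$ ranges over a finite nonempty set depending on $i$. The *mask* $c=c_1c_2\cdots$ ranges over the $2^i$ binary sequences with period $i$. The response of $B_{i,K,c}$ is

- $c_j$ at time $\tau_j$, for $j\le i$;
- $c_j\oplus z_j$ at time $\tau_j$, for $j>i$, where $z_j$ depends only on $i$, $K$ and the stimuli;
- 0 at all other times.

Fix a learner and $i$. The *record* of a run consists of all the learner's coin tosses, followed by the stimuli and responses in order of time, with one exception. For each work interval $I_j$ after $\tau_i$, the stimuli are omitted and a *summary* is given instead. The summary contains the learner's long-term memory after $I_j$. It also contains $\min(p,j)$, where $p$ is the last conjecture output during $I_j$, or a blank if there is none.

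The summary is a function of the earlier record and the stimuli in $I_j$. Outside the summarized intervals, the record determines everything the learner does.

Call the family *opaque* to the learner if there are numbers $\varepsilon_i\to0$ with the following property. For each mask, with uniform key and stimuli, replacing the $z_j$ by independent fair bits changes the distribution of the record by at most $\varepsilon_i$.

LEMMA 6.2. *Suppose a probe family is opaque to a learner, and let $\varepsilon>0$. Then, on uniform stimuli, some box of the family is predicted or identified with probability less than $\varepsilon$.*

PROOF. In the *ideal experiment*, the stimuli and the responses at probe times are independent fair bits, and all other responses are 0. This experiment does not depend on $i$. Choose both $K$ and $c$ uniformly. Then the real record is within $\varepsilon_i$ of the ideal one.

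In the ideal experiment the learner errs at infinitely many probes, with probability 1. So it predicts the real box with probability at most $\varepsilon_i$.

Call a conjecture *recorded* if it is output outside the summarized intervals or is the last one in such an interval. Let $E_n$ be the event that the recorded conjectures converge to a number greater than $n$. Changing $i$ affects only finitely many recorded conjectures and never the last one, so $E_n$ does not depend on $i$. Choose $n$ so that $E_n$ has ideal probability below $\varepsilon/2$.

For large $i$, every summarized interval $I_j$ has $j>n$. Then the record determines $E_n$. Indeed, replacing $p$ by $\min(p,j)$ does not affect the convergence or limit of an infinite recorded sequence. Nor does it affect whether the last term of a finite sequence exceeds $n$. So the real probability of $E_n$ is below $\varepsilon/2+\varepsilon_i$.

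If the learner identifies the box and $E_n$ fails, then one of the programs $0,\ldots,n$ is correct at all but finitely many steps. For a fixed key and fixed stimuli, distinct masks give responses that differ infinitely often. Each program is therefore correct for at most one mask, and this case has probability at most $(n+1)2^{-i}$.

The total, $\varepsilon/2+2\varepsilon_i+(n+1)2^{-i}$, is below $\varepsilon$ for large $i$. Averaging over $K$ and $c$ gives the required box. □

We will keep the conditional distribution of the state, given the record, within a constant factor of uniform. Each new epoch doubles this factor, and two shuffles restore it. The first shuffle makes the overweight states rare. The second exploits the fact that rare states are expensive to follow. This is the source of the logarithm in (1).

Consider two successive shuffles $\pi,\pi'$ of $Q=\{0,1\}^k$. Let $W$ be a function of the stimuli of the first. Let $W'$ be a function of $W$ and the stimuli of the second. Suppose each takes at most $2^b$ values, and put $\theta=(b+k+2)/2^k$.

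LEMMA 6.3. *Let $f:Q\to[0,6]$ have average $\mu\le1$, and define*

$$f_1(q)=\mathbf E[f(\pi^{-1}q)\mid W],\qquad f_2(q)=\mathbf E[f_1(\pi'^{-1}q)\mid W,W'].$$

*If $\theta\le2^{-16}$, then*

*(a) $\mathbf E\operatorname{avg}(f_h-\mu)^2\le18\theta$ for $h=1,2$;*

*(b) $\mathbf E\operatorname{avg}\max(f_2-3,0)\le66\,\theta/\log(1/\theta)$.*

PROOF. Write $f=\int_0^6\mathbf 1_{A_u}\,du$, where $A_u=\{q:f(q)>u\}$. Let $\alpha_u$ and $p_u$ correspond to $A_u$ as in Lemma 4.3. Then

$$f_1-\mu=\int_0^6(p_u-\alpha_u)\,du.$$

Lemma 4.3 and Pinsker's inequality give $\mathbf E\operatorname{avg}(p_u-\alpha_u)^2\le\theta/2$. The triangle inequality in $L^2$ now gives (a) for $h=1$. For each value of $W$, the function $f_1$ again has range in $[0,6]$ and average $\mu$. So (a) holds for $h=2$, even conditionally on $W$.

For (b), let $A=\{q:f_1(q)>2\}$ and $\alpha=|A|/2^k$. By (a), $\mathbf E\alpha\le18\theta$. Let $p(q)=\Pr[q\in\pi'(A)\mid W,W']$. From $f_1\le2+4\cdot\mathbf 1_A$ we get $f_2\le2+4p$. Let $\beta$ be the fraction of states with $f_2(q)>3$. Each of them has $p(q)>1/4$. We condition on $W$ and distinguish two cases.

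*Case 1.* $\alpha\le\sqrt\theta$. If $p(q)>1/4$, then

$$d(p(q)\|\alpha)\ge\tfrac14\log(1/\alpha)-1\ge\tfrac1{16}\log(1/\theta).$$

Lemma 4.3 gives $\mathbf E[\beta\mid W]\le16\theta/\log(1/\theta)$.

*Case 2.* $\alpha>\sqrt\theta$. This case has probability at most $18\sqrt\theta$. The conditional form of (a) gives $\mathbf E[\beta\mid W]\le18\theta/4\le5\theta$.

Since $\sqrt\theta\log(1/\theta)\le1/16$, we obtain

$$\mathbf E\beta\le\frac{16\theta}{\log(1/\theta)}+90\theta^{3/2}\le\frac{22\theta}{\log(1/\theta)}.$$

As $f_2-3\le3$, this proves (b). □

In the next proof we discard runs on which the true state has become too likely. A truncation of this kind is used by Raz [2017].

THEOREM 6.4. *Suppose $s$ is slow and the series in (1) converges. Then $PR_s$ defeats memory $g(s(t))$.*

PROOF. Put $\theta_k=(g(k)+2k+2)/2^k$ and $\psi(u)=u/\log(1/u)$. Convergence of the series implies $\delta_k\to0$, and hence $\theta_k\to0$. We use only epochs $k\ge k_0$, where $k_0\ge3$ is so large that all of them have $\theta_k\le2^{-16}$ and at least $5k2^k$ steps.

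The function $\psi$ is increasing on $(0,1)$, and $\psi(2u)\le4u/\log(2/u)$ for $u\le1/8$. Since $\theta_k\le2\max(\delta_k,(2k+2)2^{-k})$, it follows that

$$\sum_{k\ge k_0}\psi(\theta_k)<\infty.\tag{2}$$

*The boxes.* Each epoch $k\ge k_0$ begins with two work intervals of $2k2^k$ steps. For $j\ge1$, let $k_j$ be the least $k>k_{j-1}$ with $\theta_k\le4^{-j}$. The probe time $\tau_j$ is the step following the two work intervals of epoch $k_j$.

The key of $B_{i,K,c}$ is a string $K\in\{0,1\}^{k_i}$, which becomes the state at the end of step $\tau_i$. Thereafter the box performs a shuffle in each work interval and appends a 0 to its state at each change of epoch. Otherwise it keeps its state. The bit $z_j$ is the first bit of the state at time $\tau_j$. These boxes belong to $PR_s$.

Fix a learner with memory $g(s(t))$. By Lemma 6.2, it suffices to prove opacity. The work intervals of epoch $k$ have index at most $2k$. Their summaries therefore take at most $(2k+2)2^{g(k)}\le2^{g(k)+k}$ values, and Lemma 6.3 applies with $\theta=\theta_k$.

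*The modified process.* Fix $i$ and the mask. Just before each probe $\tau_j$ with $j>i$, replace the state by a fresh uniform one. The $z_j$ then become independent fair bits, independent of the stimuli and coins. We claim that the replacement at $\tau_j$ changes the joint distribution of the record so far and the state by at most

$$\eta_j=3\sqrt{\theta_{k_j}}+\sum_{k_{j-1}<k<k_j}66\,\psi(\theta_k).\tag{3}$$

By (2) and the choice of the $k_j$, the series $\sum_j\eta_j$ converges. So the claim and (F2) give opacity, with $\varepsilon_i=\sum_{j>i}\eta_j$.

*Proof of the claim.* Declare every run *alive* just after $\tau_{j-1}$. Some runs will later be marked dead. The marks are used only in the analysis and are not part of the record. In epoch $k$, define

$$f(q)=2^k\Pr[\text{the state is }q\text{ and the run is alive}\mid\text{the record so far}].$$

Just after $\tau_{j-1}$, the state is conditionally uniform on half of the states, or on all of them if $j-1=i$. So $f\le3$.

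Steps outside the work intervals and probes reveal nothing about the state or the marks. Appending a 0 doubles the bound on $f$. Thus $f\le6$ at the start of the next epoch, and its average is at most 1.

The stimuli of a work interval are independent of the earlier record, the state and the marks. The summary depends only on those stimuli and the earlier record. Hence, conditionally on the record at the start of the epoch, the two shuffles transform $f$ into the function $f_2$ of Lemma 6.3.

Suppose $k<k_j$. Mark a living run in state $q$ dead with probability $1-3/f_2(q)$ whenever $f_2(q)>3$. This replaces $f_2$ by $\min(f_2,3)$, so the argument can be repeated in the next epoch. By Lemma 6.3(b), the probability of dying in epoch $k$ is at most $66\psi(\theta_k)$.

In epoch $k_j$ we mark no runs. Let $\mu=\operatorname{avg}f_2$, so that $\mathbf E(1-\mu)$ is the probability of having died. Let $F(q)$ be $2^{k_j}$ times the conditional probability of state $q$, counting dead runs as well. Then $F\ge f_2$ and $\operatorname{avg}F=1$. Consequently,

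$$\operatorname{avg}|F-1|\le2(1-\mu)+\operatorname{avg}|f_2-\mu|.$$

The distance to be estimated is $\frac12\mathbf E\operatorname{avg}|F-1|$. By Lemma 6.3(a), it is at most

$$\mathbf E(1-\mu)+\tfrac12\sqrt{18\theta_{k_j}}\le\eta_j.$$

This proves (3). □

Theorems 6.1 and 6.4 together give the zero-one law.

COROLLARY 6.5. *Let $s$ be slow, and let $g(k)\le2^k$ grow geometrically. If the series in (1) diverges, then $PR_s$ is learned with probability 1 using memory $g(s(t))$. If it converges, then $PR_s$ defeats that memory bound.*

*In particular, up to rounding, $2^s/s$ bits suffice, while $2^s/(s(\log s)^\varepsilon)$ bits do not for any $\varepsilon>0$.*

Once $2^{s(t)}$ is much larger than $t$, it is cheaper to store the stimuli than to follow the states. We show that Proposition 4.1(b) is then essentially optimal.

We need the following form of the leftover hash lemma (see Impagliazzo and Zuckerman [1989]). Suppose a function $h_K$ with $\ell$ output bits maps any two distinct inputs to the same value with probability at most $2^{-\ell}+\rho$ over a uniform key $K$. If $X$ is independent of $K$ and has min-entropy at least $H$, then $(K,h_K(X))$ is within $\frac12\sqrt{2^\ell(2^{-H}+\rho)}$ of uniform.

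THEOREM 6.6. *Let $\gamma>0$. If $s(t)\ge5\log t$ and $m(t)\le(1-\gamma)t$ for all large $t$, then $PR_s$ defeats memory $m$.*

PROOF. Choose $D=2^d\ge4$ with $1/D<\gamma$. Let $\tau_j=D^j$, and let $I_j$ consist of the steps strictly between $D^{j-1}$ and $D^j$.

During $I_j$, for $j>i$, the box $B_{i,K,c}$ holds a key of $4dj$ bits, initially $K$. It reads this key as a pair $(a,b)$ of elements of the field of size $D^{2j}$. From the stimuli $u_0,u_1,\ldots$ of $I_j$, it computes

$$h=\text{the first }4d+1\text{ bits of }\ b\sum_ru_ra^r.$$

The first bit of $h$ is $z_j$, and the other $4d$ bits are appended to the key. The value $h$ can be accumulated one stimulus at a time. So the box needs $4dj+4d+1\le4\log t+8d+1$ bits, and it lies in $PR_s$ for large $i$.

Two distinct stimulus strings give polynomials that agree at fewer than $D^j$ points $a$. They therefore give the same $h$ with probability at most $2^{-(4d+1)}+D^{-j}$.

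Modify the process by replacing each $h$ with fresh bits. In the modified process, the key is uniform and independent of the record and the stimuli. The summary of $I_j$ takes at most $(j+2)2^{(1-\gamma)D^j}$ values, while $I_j$ contains $(1-1/D)D^j-1$ stimuli. By (F1), for large $j$, these stimuli have min-entropy at least $dj$ given the record, except with probability $D^{-j}$.

By the leftover hash lemma, the $j$th replacement changes the distribution of the record, the key and $h$ by $O(D^{-j/2})$. These bounds are summable. So the family is opaque by (F2), and Lemma 6.2 applies. □

## 7. The Exact Error Rate

We now count the mistakes of learners that have too little memory to converge. Call a nondecreasing function $h$ *smooth* if $h(t')/h(t)\to1$ whenever $t\to\infty$ and $t'/t\to1$. Throughout this section we assume that

$$s\text{ and }m\text{ are smooth},\qquad s(t)/\log^2t\to\infty,\qquad2s(t)\le m(t)=o(t).\tag{4}$$

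Let $\mathrm{Err}(n)$ be the number of mistakes in the first $n$ steps, and put

$$R(n)=\sum_{t\le n}\frac{s(t)}{m(t)-s(t)}.$$

Consider an interval of length $O(m(a))$ starting at step $a$. On it, each of $s$, $m$ and $m-s$ varies by a factor $1+o(1)$. Its contribution to $R$ is $O(s(a))$. This is $o(R(a))$, because the $\lfloor\sqrt{a\,m(a)}\rfloor$ steps before $a$ contribute at least $(1-o(1))s(a)\sqrt{a/m(a)}$. We may therefore compare $\mathrm{Err}$ with $R$ one such interval at a time, and ignore an unfinished interval.

The upper bound combines a window of recent data, as in Sharan et al. [2018], with randomized halving [Cesa-Bianchi et al. 1997].

THEOREM 7.1. *Under (4), there is a probabilistic learner with memory $m$ such that, for every box in $PR_s$ and every fixed stimulus sequence, with probability 1,*

$$\limsup_{n\to\infty}\mathrm{Err}(n)/R(n)\le1/2.$$

PROOF. From some large step on, cut time into windows. The window starting at $a$ has length $m(a)-s(a)-\lceil\log a\rceil-1$, so it contributes $(1+o(1))s(a)$ to $R$.

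The learner holds an index $e<a$, initially 0. Let $C$ be the set of states at step $a$ from which $B_e$ would have produced the responses seen so far in the window. The learner stores $e$, the stimuli of the window, one member of $C$, and a flag indicating that $C$ is empty. This takes at most $m(a)$ bits. From the stored member it can recompute the responses, and hence all of $C$, in short-term memory.

If $C$ becomes empty, the learner predicts 0 for the rest of the window and then increases $e$. This never happens for the target's index. So $e$ settles, and $C$ stays nonempty in all later windows.

Let $r$ be the fraction of $C$ that gives response 1 at the current step. If $r$ is 0 or 1, predict accordingly. Otherwise predict 1 with probability

$$\frac{\log(1/(1-r))}{\log(1/r)+\log(1/(1-r))}.$$

The denominator is at least 2. Whichever response occurs, the probability of a mistake is thus at most half the decrease in $\log|C|$. So the expected number of mistakes in a window where $C$ stays nonempty is at most $s(a)/2$. Approximating the probability at step $t$ to within $2^{-t}$ adds at most 1 in total.

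It follows that $\mathbf E\,\mathrm{Err}(n)\le(1/2+o(1))R(n)$. The learner's memory does not depend on its coins, so its mistakes are independent events. The strong law of large numbers completes the proof. □

This learner stores about $m-s$ stimuli and $s$ bits describing the responses. To match it, a box must use nearly all of its memory for responses that are still being prepared. It must also make its past responses as costly to store as the stimuli.

We use the extractor of Trevisan [2001], as analyzed by Raz et al. [2002], in the following form.

**(E)** There is a constant $c_0$ with the following property. Let $0<\rho<1/2$ and $c_0\log^2(n/\rho)\le\ell\le n/4$. Then there is an explicit map $\mathrm{Ext}(X,K)$ from an $n$-bit string $X$ and a seed $K$ of at most $c_0\log^2(n/\rho)$ bits to an $\ell$-bit string. If $X$ has min-entropy at least $4\ell$, and $K$ is uniform and independent of $X$, then the output is within $\rho$ of uniform. For each fixed seed, the map is linear over $GF(2)$.

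Linearity holds because each output bit is a coordinate, selected by the seed, of the encoding of $X$ under a linear code.

THEOREM 7.2. *Assume (4). For every probabilistic learner with memory $m$ and every $\varepsilon>0$, there is a box in $PR_s$ such that, on uniform stimuli, with probability at least $1-\varepsilon$,*

$$\liminf_{n\to\infty}\mathrm{Err}(n)/R(n)\ge1/2-\varepsilon.$$

PROOF. Fix a large integer $r$. The box is idle until a very late step and then works in rounds. For the round starting at step $a$, put

$$\Delta=\Bigl\lfloor\frac{s(a)}{r+1}\Bigr\rfloor,\qquad L=\Bigl\lceil\frac{m(a)}{r-6}\Bigr\rceil-\Delta,\qquad d=16\lceil c_0\rceil\lceil\log a\rceil^2.$$

The round consists of $r^2$ *slots* of $L$ steps. Since $m\ge2s$, we have $L\ge\Delta$. The length of the round is at least $3m(a)$ and is $O(m(a))$. Let $m'=(1+o(1))m(a)$ bound the learner's memory during the round and just after it.

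*The box.* It begins the round with seeds $K_1,\ldots,K_{r^2}$ of $d$ bits each. The seeds of the first round are part of its program. All extractors have error $a^{-3}$. Their input lengths are at most $a$, and by (4) their output lengths meet the conditions of (E) for large $a$.

Let $X_j$ be the $L$ stimuli of slot $j$, and let $Y_j$ be its first $\Delta$ responses. The other responses are 0. Let $W_j$ list the pairs $(X_l,Y_l)$ for the $r-1$ slots preceding slot $j$. Define

$$Y_j=\begin{cases}\text{the first }\Delta\text{ bits of }X_j,&j\le r,\\ Y_{j-r},&r<j\le2r,\\ Y_{j-r}\oplus\mathrm{Ext}(W_j,K_j),&2r<j\le r^2.\end{cases}$$

The seeds of the next round are the output of $\mathrm{Ext}(X_1\cdots X_{r^2},K_1)$.

The box uses $r$ registers of $\Delta$ bits. At the end of slot $j$, register $j\bmod r$ holds $Y_j$. During the next $r-1$ slots it adds the contribution of each stimulus and response to $Y_{j+r}$, which is possible by linearity. The next seeds are accumulated in the same way. The total memory is $r\Delta+O(\log^2a)\le s(a)$ for large $a$. So the box belongs to $PR_s$.

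*Rounds with fresh seeds.* Fix the learner's coin tosses. First consider the modified process in which every round receives fresh uniform seeds.

For each $j\ge2r$, the pairs $(X_l,Y_l)$ with $j-r<l\le j$ are jointly uniform. For $j=2r$ this holds because the responses in these slots copy earlier stimuli. For the induction step, fix the seeds. By the statement for $j-1$, the string $Y_{j-r}$ is uniform and independent of the uniform string $W_j$. The same is then true of $Y_j$, and $X_j$ is fresh.

Now let $j>2r$, and let $V$ be the learner's memory at the start of slot $j$. By (F1), except with probability $a^{-3}$, the min-entropy of $W_j$ given $V$ and $Y_{j-r}$ is at least

$$(r-1)(L+\Delta)-m'-3\log a\ \ge\ 4\Delta+\frac{r-5}{r-6}\,m(a)-m'-3\log a\ \ge\ 4\Delta.$$

The seed $K_j$ has not yet affected any response, so it is independent of $(V,Y_{j-r},W_j)$. By (E), the pair $(V,Y_j)$ is within $2a^{-3}$ of $V$ paired with fresh uniform bits. The stimuli $X_j$ are independent of this pair.

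Call slot $j>2r$ *bad* if the learner makes fewer than $(1/2-1/r)\Delta$ mistakes in it. Against fresh uniform bits, its mistakes would be independent with probability $1/2$. By Hoeffding's inequality, the slot is bad with probability at most

$$2a^{-3}+\exp(-2\Delta/r^2)\le3a^{-3}.$$

*Removing the fresh seeds.* Let $Z$ consist of the learner's memory after the round, together with one bit saying whether any slot so far has been bad. Condition on the history before the round and on all its seeds except $K_1$. Then $Z$ is a function of the stimuli of the round that takes at most $2^{m'+1}$ values and does not depend on $K_1$.

By (F1), except with probability $a^{-3}$, these stimuli have min-entropy at least $3m(a)-m'-1-3\log a$ given $Z$. This exceeds four times the total length of the next seeds, which is $O(\log^2a)$. So replacing those seeds by fresh ones changes their joint distribution with $Z$ by at most $2a^{-3}$.

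By (F2), if only the initial seeds are chosen uniformly, the probability that any slot is ever bad is at most $\sum_a(3r^2+2)a^{-3}$. The sum is over the starting steps of the rounds, and it is below $\varepsilon$ if the first round starts late enough. The bound is uniform in the learner's coins. Averaging over the coins and then over the initial seeds gives one box for which it holds.

*Counting mistakes.* If no slot is bad, each round contains at least $(r^2-2r)(1/2-1/r)\Delta$ mistakes in $r^2L$ steps. Since $m\le2(m-s)$,

$$L\le\frac{m(a)-s(a)}{r+1}\Bigl(1+\frac{14}{r-6}+o(1)\Bigr).$$

The frequency of mistakes in the round is therefore at least

$$\Bigl(\frac12-O(1/r)-o(1)\Bigr)\frac{s(a)}{m(a)-s(a)}.$$

Taking $r$ large proves the theorem. □

COROLLARY 7.3. *Let $s$ be smooth, with $s=\omega(\log^2t)$ and $s=o(t)$, and let $c\ge2$ be an integer. The least long-run frequency of mistakes that a probabilistic learner with memory $cs$ can guarantee on $PR_s$ is $1/(2(c-1))$.*

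## 8. Conclusions

For enumerable classes of functions, forgetting costs only finitely many errors. For behaviors with a memory of their own, the loss can be permanent. We found the exact threshold for probabilistic learning of slowly growing boxes, among geometrically growing memory bounds, and the order of the threshold for deterministic prediction. For larger boxes, essentially one bit per stimulus is needed, and under (4) we found the exact price of keeping less.

Several questions remain. The constant in Theorem 5.1 lies between $1/64$ and 1, and its lower bound concerns prediction only. We have not located the threshold between the slow bounds and $5\log t$, where following states gives way to storing stimuli. The error rate is also undetermined when $s$ is too small for (4). Finally, the learner of Theorem 7.1 examines every state of the box at each step. It would be interesting to know how much more long-term memory a learner needs when its time is limited as well.
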